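# Hyperbolic Kernel Adjustment and Sharp Risk Constants in Conditional Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We estimate a conditional density $f(y|x)$ at an interior point from i.i.d. data, when the covariate has a density that is continuous and positive at $x$. The kernel is adjusted by making it a function of the product of the coordinate distances. For bivariate data with bounded derivatives of order at most two in each variable, $\partial_x^2\partial_y^2f$ included, this lowers the mean squared error from order $n^{-2/3}$ to $n^{-4/5}(\log n)^{6/5}$. For bounded mixed derivatives of any common integer order, in any dimension, we find the exact asymptotics of the smallest sum of maximal squared bias and maximal variance among all estimators. Kernels of the new type, tuned to the class, attain it. The minimax mean squared error is asymptotically between 0.8 and 1 times this sum. For bivariate data we obtain the exact order of the risk for every finite lower set of bounded derivatives containing the gradient, and the exact constant of the sum except in one boundary case.*

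**Key words:** Conditional Density Estimation, Kernel Adjustment, Mixed Smoothness, Minimax Risk.

**AMS Subject Classifications:** 62G07, 62G20, 62C20

## 1. Introduction

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a random vector $(X,Y)$ in $\mathbb R^{d_1}\times\mathbb R^{d_2}$, and put $d=d_1+d_2$. We study the estimation, at a fixed point, of the conditional density $f(y|x)$ of $Y$ given $X=x$. The density of $X$ near $x$ is denoted by $p$.

The classical kernel and local polynomial estimators were analysed by Hyndman et al. in [15] and by Fan et al. in [14]. Srihera and Stute proposed in [20] to take the kernel from the location-scale family $\sigma p_n(\sigma t+\theta)$ of a pilot estimate $p_n$; see also [13]. Chakhchoukh and Yahia carried this idea over to bivariate conditional densities in [3]. They assume second moments, a continuously differentiable $p$ and a twice continuously differentiable $f$; we read the last condition jointly in $(x,y)$. Their Theorem 2.1 states an asymptotic mean squared error

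$$AMSE=h^4B^2(x)+\frac{\rho^2(x)}{nh^2}, \tag{1}$$

whose minimum has order $n^{-2/3}$. The scale $\sigma$ changes only the constants in (1).

Much more is known for other estimators. Efromovich found in [12] sharp constants for integrated risk. Bertin et al. obtained in [1] adaptive rates at a fixed $x$ over anisotropic Hölder classes, and Cattaneo et al. treated in [2] local polynomials of any order. Sharp constants at a point come from the optimal recovery and renormalization methods of Donoho and Liu [8] and Donoho and Low [10]; see also Klemelä and Tsybakov [16].

These results leave out a natural situation. In a mixture $f(y|x)=\sum_ja_j(x)q_j(y)$ with finitely many $C^2$ factors, the derivative $\partial_x^2\partial_y^2f$ is automatically bounded near the point. Yet neither Hölder exponent need exceed two, so the Hölder theory still gives $n^{-2/3}$. Renormalization does not apply either, because the extremal problem on $\mathbb R^d$ for a single mixed derivative has infinite value. Mixed smoothness is classical in approximation theory [11], and its integrated statistical risks are studied in [18], [5] and [7]. We know of no sharp pointwise constant under a bounded mixed derivative.

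In this paper the scale of the kernel varies with the observation. For bivariate data we take $\sigma_i=Y_i-y$, which leads to the kernel

$$\frac1h\,k\Big(\frac{(X_i-x)(Y_i-y)}{h}\Big). \tag{2}$$

The density of the product in (2) has a logarithmic singularity at zero, and $k$ is chosen to extract its coefficient. If $\partial_x^2\partial_y^2f$ is continuous, (1) is replaced by an expression of the form

$$B^2h^4\log^2(1/h)+\frac{\rho^2\log(1/h)}{nh}.$$

No moments and no derivative of $p$ are needed. Our main result, Theorem 2.3, shows that kernels of this type are optimal among all estimators, constant included, for the sum of maximal squared bias and maximal variance. It allows further bounded derivatives, and it also gives the optimal constant for the second order class behind (1). The tuning depends on the class and on $p(x)$; adaptation is not claimed.

The estimator, its expansions and part (i) of Theorem 2.3 are the new contributions. Part (ii) transfers the method of [8] and [10] to our model, and part (iii) uses standard dyadic decompositions [11]. The Cramér–Rao treatment of the bias-variance trade-off is due to Low [19]. Kernels depending on a product occur in time-frequency analysis [4], and reading a power and a logarithm from a Newton polyhedron is familiar from oscillatory integrals [22].

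Section 2 contains the estimator, its asymptotic properties and the optimality theorem. Section 3 works out the bivariate case.

## 2. Main Results

### 2.1. The proposed estimator

Fix $(x,y)$. Put $U_i=X_i-x$, $V_i=Y_i-y$ and $z=(u,v)\in\mathbb R^d$. We write $f(z)=f(y+v|x+u)$, so that the target is $f(0)$. Let

$$Q_\delta=(-\delta,\delta)^d,\quad \pi(z)=z_1\cdots z_d,\quad \mathbf r=(r,\dots,r),\quad \mathbb R^*=\mathbb R\setminus\{0\},\quad \ell=\log(1/h).$$

Products and quotients of vectors are taken coordinatewise. Fix an even $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$, and set $\chi_\delta(z)=\prod_i\chi(z_i/\delta)$.

We first adjust for the design. Consider the orthonormal tensor Haar basis of $L_2((-\delta,\delta)^{d_1})$. In each variable, level $0$ is the constant, and the levels up to $j$ span the step functions on $2^j$ equal cells. Let $e(u)$ be the vector of basis functions whose levels sum to at most $J=\lceil\frac35\log_2n\rceil$, extended by zero. Let $\Pi$ be the orthogonal projection on their span, acting in $u$. For $K\in L_2(Q_\delta)$, extended by zero, define

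$$\hat f_n[K]=\sum_{i=1}^nW_i(V_i),\qquad W_i(v)=e(U_i)^TM_n^{-1}\int e(u)K(u,v)\,du, \tag{3}$$

where $M_n=\sum_ie(U_i)e(U_i)^T$. We set $\hat f_n[K]=0$ if $M_n$ has an eigenvalue below $1$. For a scalar covariate, $W_i(v)$ is the integral of $K(\cdot,v)$ over the cell containing $U_i$, divided by the number of observations in that cell.

Next we choose $K$. For an integer $r\ge1$ put

$$\mathcal D=\mathcal D_r=t^{-r}[\vartheta(\vartheta-1)\cdots(\vartheta-r+1)]^d,\qquad \vartheta=t\frac{d}{dt}.$$

Then $\partial^{\mathbf r}[F(\pi(z))]=(\mathcal DF)(\pi(z))$, and the formal adjoint is $\mathcal D^*=(-1)^{rd}\mathcal D$. The operator $\mathcal D$ annihilates

$$\mathcal N=\operatorname{span}\{t^l\log^i(1/|t|):\ 0\le l<r,\ 0\le i<d\}.$$

Let $\mathcal E$ consist of the smooth functions on $\mathbb R^*$ that vanish for large $|t|$ and agree near $0$ with an element of $\mathcal N$. Put $c_d=2^{d-1}/(d-1)!$. For $F$ in $\mathcal N$ or $\mathcal E$, let $c_d\,\kappa(F)$ be the coefficient of $\log^{d-1}(1/|t|)$ near $0$.

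A *logarithmic kernel of order $r$* is a bounded, compactly supported $k$ such that

$$\int kP=\kappa(P)\qquad\text{for all }P\in\mathcal N. \tag{4}$$

Such kernels exist, since (4) consists of finitely many independent linear conditions. The proposed estimator is

$$\hat f_n(y|x)=\hat f_n[K_h],\qquad K_h(z)=\chi_\delta(z)\,h^{-1}k(\pi(z)/h). \tag{5}$$

Its analysis uses integration over the level sets of $\pi$. Let $\nu_t$ be the measure $dz_1\cdots dz_{d-1}/|z_1\cdots z_{d-1}|$ on $\{\pi=t\}$, and put $\bar\psi(t)=\int\psi\,d\nu_t$. Thus $\int a(\pi(z))\psi(z)\,dz=\int a\bar\psi\,dt$. Let $\mathcal T$ be spanned by $C_c^\infty((\mathbb R^*)^d)$ and by the products $\prod_i\psi_i(z_i)$ in which each $\psi_i\in C_c^\infty(\mathbb R)$ is a polynomial of degree less than $r$ near $0$. Note that $\partial^{\mathbf r}\psi\in C_c^\infty((\mathbb R^*)^d)$ for $\psi\in\mathcal T$.

**Lemma 2.1.** *(a) The map $\psi\mapsto\bar\psi$ sends $\mathcal T$ onto $\mathcal E$, with $\kappa(\bar\psi)=\psi(0)$ and $\overline{\partial^{\mathbf r}\psi}=\mathcal D\bar\psi$.*

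*(b) Let $k\in L_2$ be supported in $[-R,R]$, and let $g$ be the solution of $\mathcal D^*g=k$ on $\mathbb R^*$ that vanishes for $|t|>R$. Then*

$$|g(t)|\le C_R\|k\|_2\,(1+|\log|t||)^{d-1}. \tag{6}$$

*(c) If $k$ is a logarithmic kernel of order $r$, then $\int g=(r!)^{-d}\int t^rk$. For every $h>0$ and every continuous, compactly supported $\varphi$ with bounded weak derivative $\partial^{\mathbf r}\varphi$,*

$$h^{-1}\int k(\pi/h)\,\varphi-\varphi(0)=h^{r-1}\int g(\pi/h)\,\partial^{\mathbf r}\varphi. \tag{7}$$

**Proof.** (a) For a product, $\bar\psi=\psi_1\star\dots\star\psi_d$, where $(F\star G)(t)=\int F(t/s)G(s)\,ds/|s|$. Suppose that $F=t^lP(\log(1/|t|))$ and $G=t^j$ on $(-\eta,\eta)$, with $P$ a polynomial. For $|t|<\eta^2$, split the integral at $|s|=|t|/\eta$ and $|s|=\eta$. The two outer ranges together give $Ct^j+t^l\tilde P(\log(1/|t|))$ with $\deg\tilde P\le\deg P$. The middle range gives

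$$t^l\int_{|t|/\eta<|s|<\eta}s^{j-l}P(\log|s/t|)\,\frac{ds}{|s|}.$$

This vanishes if $j-l$ is odd, and has the preceding form if $j-l$ is even and nonzero. If $j=l$, it equals $2t^l\int_{\log(1/\eta)}^{\log(\eta/|t|)}P$. By induction $\bar\psi\in\mathcal E$, and the coefficient of $t^l\log^{d-1}(1/|t|)$ is $c_d\prod_i(\psi_i^{(l)}(0)/l!)$. In particular $\kappa(\bar\psi)=\psi(0)$. The functions in $C_c^\infty((\mathbb R^*)^d)$ are mapped into $C_c^\infty(\mathbb R^*)$.

Since $\overline{z_1\partial_1\psi}=\vartheta\bar\psi$, the germs at $0$ of the functions $\bar\psi$ form a $\vartheta$-invariant subspace of $\mathcal N$. On $\mathcal N$, $\vartheta$ has one Jordan block for each eigenvalue $l$, and the top coefficient in each block can be made nonzero. Hence every germ occurs. Moreover, each $F\in C_c^\infty(\mathbb R^*)$ is the image of $F(\pi(z))G(z_1,\dots,z_{d-1})$ for a suitably normalized $G\in C_c^\infty((\mathbb R^*)^{d-1})$. So the map is onto. The formula for $\overline{\partial^{\mathbf r}\psi}$ follows on integrating by parts against $a(\pi(z))$, $a\in C_c^\infty(\mathbb R^*)$.

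(b) With $t=\pm e^s$, the equation has constant coefficients and characteristic roots $0,\dots,r-1$, each of multiplicity $d$. Its right side $\pm e^{rs}k(\pm e^s)$ has $L_1$ norm at most $C_R\|k\|_2$. The homogeneous solutions are $O((1+|s|)^{d-1})$ for $s\le0$, so variation of constants gives (6).

(c) The functional $\int kF-\int g\,\mathcal DF-\kappa(F)$ vanishes on $C_c^\infty(\mathbb R^*)$. By (4), it also vanishes if $F\in\mathcal E$ agrees with an element of $\mathcal N$ on $[-R,R]$. It therefore vanishes on $\mathcal E$, and (a) gives (7) for $h=1$ and $\varphi\in\mathcal T$.

Given a product of arbitrary factors $\psi_i\in C_c^\infty(\mathbb R)$, replace $\psi_i$ by $\psi_i-\chi(\cdot/\eta)(\psi_i-P_i)$, where $P_i$ is its Taylor polynomial of degree $r-1$ at $0$. As $\eta\to0$, the product and its derivative $\partial^{\mathbf r}$ converge boundedly almost everywhere, and the value at $0$ is unchanged. Since $g\circ\pi$ is locally integrable, (7) passes to the limit. Sums of products are dense in $C_c^\infty(\mathbb R^d)$, and mollification then gives all the stated $\varphi$. For general $h$, apply the case $h=1$ to $\varphi(hz_1,z_2,\dots,z_d)$.

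Finally, use $\int kF=\int g\,\mathcal DF$ with $F=t^r\chi(t/2R)(1-\chi(t/\eta))$. Here $\mathcal DF$ stays bounded as $\eta\to0$ and tends to $(r!)^d$ for $0<|t|<R$. This gives $\int g$. ■

We also need a volume formula. Put $\lambda_i(z)=\log(1/|z_i|)/\ell$ and

$$S=\Big\{\lambda\in[0,1]^d:\ \sum_i\lambda_i=1\Big\}.$$

We give $S$ the measure $d\lambda_1\cdots d\lambda_{d-1}$, so $|S|=1/(d-1)!$. Let $a$ have bounded support and be dominated by a multiple of a power of $1+|\log|t||$. Let $\omega$ be bounded and continuous on $\mathbb R^d$. If $h\to0$, $\delta\le1$ and $\log(1/\delta)=o(\ell)$, then

$$\frac1h\int_{Q_\delta}a(\pi/h)\,\omega(\lambda(z))\,dz=(2\ell)^{d-1}\Big\{\int a\int_S\omega+o(1)\Big\}, \tag{8}$$

$$\frac1h\int_{Q_\delta\setminus Q_{\delta/2}}|a(\pi/h)|\,dz=O(\ell^{d-2}). \tag{9}$$

Indeed, fix the signs of $z_1,\dots,z_{d-1}$ and use the variables $t=\pi(z)/h$ and $\lambda_1,\dots,\lambda_{d-1}$. Then $dz=h\ell^{d-1}dt\,d\lambda_1\cdots d\lambda_{d-1}$ and $\sum_{i\le d}\lambda_i=1+\log(1/|t|)/\ell$. In particular $\nu_{ht}(Q_\delta)=c_d\log_+^{d-1}(\delta^d/|ht|)$. This gives (9), and dominated convergence gives (8).

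### 2.2. Asymptotic properties

A set $A\subset\mathbb N_0^d$ is a *lower set* if $\beta\le\alpha\in A$ implies $\beta\in A$. We use the following assumptions.

$(A_1)$: $X$ has a density $p$ near $x$, which is continuous and positive at $x$.

$(A_2)$: $A$ is a finite lower set containing the unit vectors and the index of $\partial_{u_1}\cdots\partial_{u_{d_1}}$. The class $\mathcal F$ consists of all conditional densities that are continuous on $Q_\rho$, satisfy $f(0)\le b$, and have weak derivatives with $|\partial^\alpha f|\le L_\alpha$ on $Q_\rho$ for $\alpha\in A\setminus\{0\}$. The constants are positive, and $b(2\rho)^{d_2}<1$.

$(A_3)$: $k$ is a logarithmic kernel of order $r$, $\delta=1/\log\log n$, and $n^{-3/8}\le h\le n^{-c}$ for some $c>0$.

For a scalar covariate, the extra index in $(A_2)$ is itself a unit vector. The inequality $b(2\rho)^{d_2}<1$ only asks that the neighbourhood be small.

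Fix $\delta_0<\min(1,\rho)$ such that $p$ is bounded and bounded away from zero on $x+(-\delta_0,\delta_0)^{d_1}$. For $\delta\le\delta_0$, let $p_-,p_+$ be the infimum and supremum of $p$ on $x+(-\delta,\delta)^{d_1}$, and $f_-,f_+$ those of $f$ on $Q_\delta$. On $\mathcal F$ we have $f_+\le b+C\delta$.

**Lemma 2.2.** *Assume $(A_1)$ and $(A_2)$. Let $1/\log n\le\delta\le\delta_0$, let $K=K_n\in L_2(Q_\delta)$ be nonrandom, and put $s_n=n^{-1/2}(1+\|K\|_2)$. Uniformly on $\mathcal F$,*

$$E\hat f_n[K]=\int Kf+o(s_n),\qquad var(\hat f_n[K])\le\frac{f_+\|K\|_2^2}{np_-}+o(s_n^2).$$

*If also $\delta\to0$ and $\|\Pi K\|_2\sim\|K\|_2\to\infty$, the variance equals $n^{-1}\|K\|_2^2\{f(0)/p(x)+o(1)\}$.*

**Proof.** Both $|e(u)|^2$ and the dimension of $e$ are at most $N_n=Cn^{3/5}(\log n)^{2d}$. The spectrum of $EM_n$ lies in $[np_-,np_+]$.

As in [6], we use the matrix Chernoff inequality [21, Theorem 1.1]. Let $M$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $R$, and let the spectrum of $EM$ lie in $[\mu_-,\mu_+]$. For $0<\eta<1$, the spectrum of $M$ then lies in $[(1-\eta)\mu_-,(1+\eta)\mu_+]$, except with probability at most $2N\exp(-\eta^2\mu_-/3R)$. With $\eta=1/\log n$, this gives an event $G_n$, determined by the design, with $P(G_n^c)\le\exp(-n^{1/3})$ for large $n$.

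Put $a(v)=\int e(u)K(u,v)\,du$. Then

$$\sum_iW_i(v)e(U_i)=a(v),\qquad\sum_iW_i(v)^2=a(v)^TM_n^{-1}a(v),\qquad\int|a|^2=\|\Pi K\|_2^2. \tag{10}$$

Hence, on $G_n$, the sum $\Sigma=\sum_i\|W_i\|_2^2$ lies between $(1-o(1))\|\Pi K\|_2^2/(np_+)$ and $(1+o(1))\|K\|_2^2/(np_-)$.

The Haar component of $f(\cdot,v)$ with levels $j$ is an average of mixed first differences in the variables with $j_i\ge1$. By $(A_2)$ it is $O(2^{-|j|})$, where $|j|=\sum_ij_i$. Thus $\sup_{Q_\delta}|f-\Pi f|=O(J^{d_1}2^{-J})=o(n^{-1/2})$.

Given the design, the mean of (3) is $\sum_i\int W_i(v)f(U_i,v)\,dv$. By (10), this expression equals $\int K\,\Pi f$ when $f$ is replaced by $\Pi f$. On $G_n$ the conditional mean therefore differs from $\int Kf$ by at most

$$o(n^{-1/2})\big(\sqrt{n\Sigma}+\|K\|_2\big)=o(s_n).$$

The conditional variance lies between $\{f_--f_+^2(2\delta)^{d_2}\}\Sigma$ and $f_+\Sigma$. Off $G_n$, the conditional second moment is at most $nf_+\|K\|_2^2$, by (10) and the convention after (3). So $G_n^c$ contributes negligibly, and the law of total variance completes the proof. ■

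**Theorem 2.1.** *Assume $(A_1)$–$(A_3)$ with $A=\{0,\dots,r\}^d$. Let $f\in\mathcal F$, with $\partial^{\mathbf r}f$ continuous at $0$. Then*

$$bias\big(\hat f_n(y|x)\big)=c_dh^r\ell^{d-1}\Big\{\frac{\partial^{\mathbf r}f(y|x)}{(r!)^d}\int t^rk(t)\,dt+o(1)\Big\}+o\Big(\sqrt{\frac{\ell^{d-1}}{nh}}\Big), \tag{11}$$

$$var\big(\hat f_n(y|x)\big)=\frac{c_d\ell^{d-1}}{nh}\Big\{\frac{f(y|x)}{p(x)}\int k^2+o(1)\Big\}. \tag{12}$$

**Proof.** We begin with the bias. Apply (7) to $\varphi=\chi_\delta f$. On $Q_{\delta/2}$ we have $\partial^{\mathbf r}\varphi=\partial^{\mathbf r}f(0)+o(1)$, and elsewhere $|\partial^{\mathbf r}\varphi|\le C\delta^{-rd}=o(\ell)$. By (8) and (9),

$$\int K_hf-f(0)=c_dh^r\ell^{d-1}\Big\{\partial^{\mathbf r}f(0)\int g+o(1)\Big\},\qquad\|K_h\|_2^2\sim\frac{c_d\ell^{d-1}}h\int k^2.$$

Lemmas 2.1 and 2.2 now give (11).

For the variance, it remains to show that $\|K_h-\Pi K_h\|_2^2=o(\ell^{d-1}/h)$. This claim does not involve (4). By (8) and approximation in $L_2$, we may take $k\in C_c^\infty(\mathbb R^*)$. Then $|u_i\partial_{u_i}K_h|\le C/h$, and $K_h$ vanishes unless $|u_1\cdots u_{d_1}|\ge h/C$.

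Fix an integer $M$. Cut each interval $\pm\delta[2^{-j-1},2^{-j})$ into $2^M$ equal parts, and form the product boxes in $u$. The boxes on which $K_h$ is not identically zero are dyadic, with total level at most $\log_2(1/h)+O_M(1)\le J$. So averaging $K_h(\cdot,v)$ over the boxes gives a function in the range of $\Pi$. It differs from $K_h$ by at most $C2^{-M}/h$, and only where $|\pi|\le Ch$. By (8), the squared error is at most $C4^{-M}\ell^{d-1}/h$. Since $M$ is arbitrary, (12) follows. ■

The same estimates give the limit distribution.

**Theorem 2.2.** *Under the assumptions of Theorem 2.1, suppose that $f(y|x)>0$ and $nh^{2r+1}\ell^{d-1}\to0$. Then*

$$\Big(\frac{nh}{\ell^{d-1}}\Big)^{1/2}\big(\hat f_n(y|x)-f(y|x)\big)\to N\Big(0,\ c_d\frac{f(y|x)}{p(x)}\int k^2\Big)\quad\text{in distribution.}$$

**Proof.** Condition on a design in $G_n$. The summands in (3) are independent, and the preceding proofs show that (11) and (12) hold for the conditional moments. The bias is negligible under the condition on $h$. Moreover $|W_i(v)|\le C\sqrt{N_n}/(nh)$. The ratio of this bound to the standard deviation is $O(\sqrt{N_n/(nh)})=o(1)$, so Lindeberg's condition holds uniformly on $G_n$. Finally, $P(G_n)\to1$. ■

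### 2.3. Optimal choice of the kernel and smoothing parameters

We now compare (3) with all estimators $\tilde f$, including those that know the law of $X$. Put

$$BV_n=\inf_{\tilde f}\Big\{\sup_{\mathcal F}bias^2(\tilde f)+\sup_{\mathcal F}var(\tilde f)\Big\},\qquad MSE_n=\inf_{\tilde f}\sup_{\mathcal F}E\big(\tilde f-f(0)\big)^2.$$

Clearly $MSE_n\le BV_n\le2MSE_n$. For real $r>0$ let $q_r=(2r)^{2r}/(2r+1)^{2r+1}$, so that

$$\min_{h>0}\big(a_1h^{-1/2}+a_2h^r\big)=\big(a_1^{2r}a_2/q_r\big)^{1/(2r+1)}\qquad(a_1,a_2>0). \tag{13}$$

In every dimension, the best logarithmic kernel is described by an extremal problem on the line. For integer $r$ define

$$T_{r,d}=q_r\sup_{F\in\mathcal E\setminus\{0\}}\frac{|\kappa(F)|^{2r+1}}{\|F\|_2^{2r}\,\|\mathcal DF\|_\infty}. \tag{14}$$

**Lemma 2.3.** *We have $0<T_{r,d}=\inf\|k\|_2^{2r}\|g\|_1<\infty$, where the infimum is over the logarithmic kernels of order $r$, and $g$ is as in Lemma 2.1.*

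**Proof.** Write $T=T_{r,d}$; it is positive because $\kappa\ne0$. By Lemma 2.1,

$$|\kappa(F)|\le h^{-1/2}\|k\|_2\|F\|_2+h^r\|g\|_1\|\mathcal DF\|_\infty\qquad\text{for all }h>0.$$

So (13) gives $T\le\|k\|_2^{2r}\|g\|_1$.

Conversely, (13) and (14) give $|\kappa(F)|\le\|F\|_2+T\|\mathcal DF\|_\infty$. The Hahn–Banach theorem in $L_2\times C_0(\mathbb R^*)$ provides $k_0$ with $\|k_0\|_2\le1$, and a signed measure $g_0$ on $\mathbb R^*$ of total variation at most $T$, such that

$$\int k_0F-\int\mathcal DF\,dg_0=\kappa(F),\qquad F\in\mathcal E. \tag{15}$$

In particular $\mathcal D^*g_0=k_0$ on $\mathbb R^*$. Thus $g_0$ is a function with $rd$ derivatives locally in $L_2$.

We now truncate. On either half-line use the variable $s=|t|^{1/d}$. In this variable $\mathcal D^*$ has a constant leading coefficient, and bounded coefficients for $s\ge1$. The interpolation inequality for intermediate derivatives on $I=[R,R+1]$ gives

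$$\sum_{i\le rd}\|\partial_s^ig_0\|_{L_2(I,ds)}\le C\big(\|k_0\|_{L_2(I,ds)}+\|g_0\|_{L_1(I,ds)}\big),$$

with $C$ independent of $R\ge1$. Since $|dt|=d\,s^{d-1}ds$, the right side is $o(R^{-(d-1)/2})$.

Multiply $g_0$ by a smooth function of fixed shape that falls from $1$ to $0$ across $I$. Call the result $g_R$, and put $k_R=\mathcal D^*g_R$. The last bound shows that $(k_R,g_R)\to(k_0,g_0)$ in $L_2(dt)\times L_1(dt)$. Since $g_0-g_R$ vanishes near $0$, integration by parts shows that the new pair satisfies (15). Its support is bounded, so $k_R$ satisfies (4).

Finally, approximate $k_R$ in $L_2$ by bounded functions supported in the same interval, and restore the finitely many conditions (4) by small bounded corrections. By (6), the associated functions $g$ converge to $g_R$ in $L_1$. ■

The set $A$ enters through

$$H(\lambda)=\max_{\alpha\in A}\langle\alpha,\lambda\rangle,\qquad r=\min_SH,\qquad\Lambda=\{\lambda\in S:H(\lambda)=r\},\qquad m=\dim\Lambda.$$

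Suppose that $m=d-1$. If $\langle\alpha,\lambda\rangle=r$ at an interior point of $\Lambda$, then this affine function equals $r$ on all of $S$, so $\alpha=\mathbf r$. Hence $r$ is an integer, $\mathbf r\in A$, and every other $\alpha\in A$ satisfies $\langle\alpha,\lambda\rangle<r$ inside $\Lambda$. The basic example is $A=\{0,\dots,r\}^d$, for which $\Lambda=S$.

Put $\varepsilon_n^2=b/(np(x))$ and

$$R_n(\tau)=\frac{2r+1}{2r}\,(2r\tau^2)^{1/(2r+1)}\Big(\frac b{np(x)}\Big)^{2r/(2r+1)}.$$

**Theorem 2.3.** *Assume $(A_1)$ and $(A_2)$. In cases (i) and (ii) below,*

$$BV_n\sim R_n(\tau),\qquad(0.8-o(1))R_n(\tau)\le MSE_n\le(1+o(1))R_n(\tau). \tag{16}$$

*(i) If $m=d-1$, then*

$$\tau=L_{\mathbf r}\,T_{r,d}\,\Omega_n^{\,r+1},\qquad\Omega_n=|\Lambda|\Big(\frac{2\log n}{2r+1}\Big)^{d-1}.$$

*(ii) Suppose that $\Lambda=\{\lambda^*\}$ and all $\lambda_i^*>0$. Put $\Gamma=\{\alpha\in A:\langle\alpha,\lambda^*\rangle=r\}$ and $\|\psi\|_\Gamma=\max_{\alpha\in\Gamma}\|\partial^\alpha\psi\|_\infty/L_\alpha$. Then*

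$$\tau=q_r\sup_{\psi\in C_c^\infty(\mathbb R^d)\setminus\{0\}}\frac{|\psi(0)|^{2r+1}}{\|\psi\|_2^{2r}\|\psi\|_\Gamma}\in(0,\infty).$$

*(iii) For every $A$ in $(A_2)$ there are $c,C>0$ such that, for large $n$,*

$$c\,n^{-2r/(2r+1)}\le MSE_n\le BV_n\le C\,n^{-2r/(2r+1)}(\log n)^{m(2r+2)/(2r+1)}.$$

*All the upper bounds are attained by estimators of the form (3). For $A=\{0,\dots,r\}^d$ they are attained by (5), with suitable $k$, $h$ and $\delta$ depending on $n$.*

**Proof.** For the upper bounds we fix $\delta$ and write $\varphi=\chi_\delta f$. By Leibniz's rule, $\|\varphi\|_A:=\max_{\alpha\in A}\|\partial^\alpha\varphi\|_\infty\le C_\delta$ on $\mathcal F$. We use Lemma 2.2 together with

$$\min_{h>0}\big(a_1^2h^{2r}+\varepsilon_n^2a_2/h\big)=R_n(a_1a_2^r). \tag{17}$$

The ratio $f_+/p_-$ is at most $b/p(x)+o(1)$ as $\delta\to0$. All auxiliary parameters are sent to their limits after $n\to\infty$, and a diagonal choice then gives a single sequence of estimators.

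*Step 1: the upper bound in (i).* Fix a logarithmic kernel $k$ and $\eta>0$. We remove the part of (5) on which $\lambda(z)$ is away from $\Lambda$.

The open half-spaces $\{\langle\alpha,\lambda\rangle>r\}$, $\alpha\in A$, cover $S\setminus\Lambda$. Choose smooth functions $\omega_\alpha$, compactly supported in these half-spaces, such that $\omega=\sum\omega_\alpha$ takes values in $[0,1]$ and $\int_S(1-\omega)\le|\Lambda|+\eta$. If $\Lambda=S$, take them all zero. Put $w_\alpha(z)=\omega_\alpha(\lambda(z))$ and $w=\sum w_\alpha$. For some $\gamma>0$,

$$|z^\alpha|\le h^{r+\gamma}\ \text{ on }\operatorname{supp}w_\alpha,\qquad|z^\beta\partial^\beta w_\alpha|\le C_\beta/\ell\quad(\beta\ne0). \tag{18}$$

Let the integer $N$ exceed all coordinates of all $\alpha\in A$, and put $\mathbf N=(N,\dots,N)$. Choose $g_1$ and then $g_2$ in $C_c^\infty(\mathbb R^*)$ such that

$$\|g-g_1\|_1\le\eta,\qquad\|k_2\|_2\le\eta,\quad\text{where }k_2=k-\mathcal D_r^*g_1-\mathcal D_N^*g_2.$$

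This is possible because $\mathcal D_N^*C_c^\infty(\mathbb R^*)$ is dense in $L_2$. Indeed, a function orthogonal to it is, on each half-line, a combination of the $t^l\log^i|t|$ with $l\ge0$. No such nonzero combination is square integrable at infinity. Define

$$K=\chi_\delta\Big\{h^{-1}k(\pi/h)-(-\partial)^{\mathbf r}\big[w\,h^{r-1}g_1(\pi/h)\big]-(-\partial)^{\mathbf N}\big[w\,h^{N-1}g_2(\pi/h)\big]\Big\}.$$

For $i=1,2$ and every $\beta$, the function $z^\beta\partial^\beta[g_i(\pi/h)]$ is bounded uniformly in $h$ and is supported in $\{h/C\le|\pi|\le Ch\}$. Leibniz's rule and (18) therefore give

$$K=\chi_\delta h^{-1}\big\{(1-w)k(\pi/h)+w\,k_2(\pi/h)+O(1/\ell)\,1_{\{|\pi|\le Ch\}}\big\}.$$

By (8),

$$\|K\|_2\le h^{-1/2}(2\ell)^{(d-1)/2}\big\{(|\Lambda|+\eta)^{1/2}\|k\|_2+\eta+o(1)\big\}.$$

Next, (7) and integration by parts give

$$\begin{aligned}\int Kf-f(0)={}&h^{r-1}\int\big\{g(\pi/h)-w\,g_1(\pi/h)\big\}\,\partial^{\mathbf r}\varphi\\&-\sum_{\alpha\in A}\int(-\partial)^{\mathbf N-\alpha}\big[w_\alpha h^{N-1}g_2(\pi/h)\big]\,\partial^\alpha\varphi.\end{aligned}$$

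In the sum, each integrand is supported in $\{|\pi|\le Ch\}$ and is at most $Ch^{-1}|z^\alpha|\le Ch^{r+\gamma-1}$ in absolute value. So the sum is $O(h^{r+\gamma}\ell^{d-1})$. In the first term we use $|g-wg_1|\le(1-w)|g|+|g-g_1|$, and $|\partial^{\mathbf r}\varphi|\le L_{\mathbf r}$ on $Q_{\delta/2}$. By (8) and (9), uniformly on $\mathcal F$,

$$\Big|\int Kf-f(0)\Big|\le L_{\mathbf r}h^r(2\ell)^{d-1}\big\{(|\Lambda|+\eta)\|g\|_1+\eta+o(1)\big\}.$$

Take

$$h_{opt}=\Big(\frac{b\,\|k\|_2^2}{2r\,L_{\mathbf r}^2\,\|g\|_1^2\,p(x)\,n\,\Omega_n}\Big)^{1/(2r+1)}. \tag{19}$$

Then $|\Lambda|(2\ell)^{d-1}\sim\Omega_n$. Letting $\eta,\delta\to0$, we obtain from Lemma 2.2 and (17)

$$BV_n\le(1+o(1))\,R_n\big(L_{\mathbf r}\|k\|_2^{2r}\|g\|_1\Omega_n^{r+1}\big).$$

Lemma 2.3 finishes this step.

*Step 2: the upper bound in (iii).* Put $\zeta_0=\chi$ and $\zeta_i=\chi(2^{-i}\cdot)-\chi(2^{1-i}\cdot)$ for $i\ge1$. For $j\in\mathbb N_0^d$, let $\Delta_j$ have Fourier transform $\prod_i\zeta_{j_i}(\xi_i)$. Since $A$ is a lower set, $H(j)$ is attained at some $\alpha$ with $\alpha_i=0$ whenever $j_i=0$. Integrating by parts $\alpha$ times gives

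$$\Big|\int\Delta_j\varphi\Big|\le C2^{-H(j)}\|\varphi\|_A.$$

Also $\sum_j\int\Delta_j\varphi=\varphi(0)$.

As $H$ is convex, piecewise linear and homogeneous, there is $c>0$ with $H(j)\ge r|j|+2rcD(j)$, where $D(j)=\operatorname{dist}(j,|j|\Lambda)$. Put $s(j)=|j|+cD(j)$. Then $|j|=s(j)-cD(j)$ and $H(j)\ge rs(j)+rcD(j)$. At most $C(1+a)^m(1+i)^d$ indices satisfy $\lfloor s(j)\rfloor=a$ and $\lfloor D(j)\rfloor=i$.

For $h\le1/2$ let $K'=\sum\Delta_j$, the sum being over $s(j)\le\log_2(1/h)$. The Fourier supports have bounded overlap, and $\|\Delta_j\|_2^2\le C2^{|j|}$. Summing over $a$ and $i$ gives

$$\|K'\|_2^2\le C\ell^m/h,\qquad\Big|\int K'\varphi-\varphi(0)\Big|\le Ch^r\ell^m\|\varphi\|_A. \tag{20}$$

Now use $K=\chi_\delta K'$ with $h=(n\log^mn)^{-1/(2r+1)}$.

*Step 3: the upper bound in (ii).* Write $h^{\lambda^*}=(h^{\lambda_1^*},\dots,h^{\lambda_d^*})$. The bounds (20) hold for any test function in place of $\varphi$. Apply them to $\psi(z/h^{\lambda^*})$ and let $h\to0$. This gives $|\psi(0)|\le C(\|\psi\|_2+\|\psi\|_\Gamma)$. Dilating $\psi$ and using (13), we find $\tau<\infty$.

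As in Lemma 2.3, there are $K_0$ and finite signed measures $\mu_\alpha$ such that

$$\psi(0)=\int K_0\psi+\sum_{\alpha\in\Gamma}\int\partial^\alpha\psi\,d\mu_\alpha,\qquad\|K_0\|_2\le1,\qquad\sum_{\alpha\in\Gamma}L_\alpha\|\mu_\alpha\|\le\tau.$$

Apply this identity to mollifications of $\varphi(h^{\lambda^*}z)$. For $\alpha\in\Gamma$, their derivatives are at most $C_\delta h^r$ everywhere. They are at most $L_\alpha h^r$ on $Q_{\delta/4}/h^{\lambda^*}$, and these sets exhaust $\mathbb R^d$ as $h\to0$. Hence $K=\chi_\delta h^{-1}K_0(z/h^{\lambda^*})$ satisfies $\|K\|_2^2\le1/h$ and $|\int Kf-f(0)|\le(\tau+o(1))h^r$. Now use (17).

*Step 4: perturbations for the lower bounds.* Fix $0<\theta<1$. In cases (i) and (ii) we construct smooth functions $\Phi=\Phi_n$, with supports shrinking to $0$ and $\|\Phi\|_\infty\to0$, such that for large $n$

$$|\partial^\alpha\Phi|\le L_\alpha\ \ (\alpha\in A\setminus\{0\}),\qquad\|\Phi\|_2^2\sim2r\varepsilon_n^2,\qquad q_r\Phi(0)^{2r+1}\ge\theta\tau\|\Phi\|_2^{2r}. \tag{21}$$

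In case (ii), take $\Phi=h^r\psi(z/h^{\lambda^*})/\|\psi\|_\Gamma$ with $\psi$ nearly extremal and $\psi(0)>0$. Choose $h$ to meet the middle condition. The derivatives with $\alpha\notin\Gamma$ tend to zero.

In case (i), take $F$ nearly extremal in (14), with $\kappa(F)>0$, and $\psi\in\mathcal T$ with $\bar\psi=F$. Let $\omega\in C_c^\infty(\mathbb R^d)$ now take values in $[0,1]$, with $\int_S\omega$ close to $|\Lambda|$. We require its support to meet the hyperplane $\sum\lambda_i=1$ only in the interior of $\Lambda$. Put $w(s)=\omega(\lambda(s))$ and

$$\Psi(z)=\int w(s)\,\psi(z/s)\,\nu_h(ds).$$

Then $\Psi(0)=\kappa(F)(2\ell)^{d-1}\int_S\omega$. For some $\gamma>0$, the points $s$ that contribute satisfy $|s_i|\le h^\gamma$, and $|s^\alpha|\ge h^{r-\gamma}$ for $\alpha\in A\setminus\{\mathbf r\}$. So the support of $\Psi$ shrinks to $0$, and

$$h^r\|\partial^\alpha\Psi\|_\infty=O(h^\gamma\ell^{d-1})\qquad(\alpha\in A\setminus\{\mathbf r\}).$$

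The function $(\partial^{\mathbf r}\psi)(z/s)$ vanishes unless all $|z_i/s_i|$ lie in $[1/C,C]$. This set of $s$ has bounded $\nu_h$-measure, and on it $w(s)=w(z)+O(1/\ell)$. Since $s\mapsto z/s$ carries $\nu_h$ to $\nu_{\pi(z)/h}$, Lemma 2.1(a) gives, uniformly for $\pi(z)\ne0$,

$$h^r\partial^{\mathbf r}\Psi(z)=w(z)\,(\mathcal DF)(\pi(z)/h)+O(1/\ell).$$

For the norm, put $\varrho(s')=\int\psi(z)\psi(z/s')\,dz$. Then $\int|\varrho|\,d\nu_1\le\|\overline{|\psi|}\|_2^2<\infty$ and $\int\varrho\,d\nu_1=\|F\|_2^2$. By dominated convergence,

$$\|\Psi\|_2^2=h\int\varrho(s')\int w(s)w(ss')\,\nu_h(ds)\,\nu_1(ds')\sim h\,(2\ell)^{d-1}\|F\|_2^2\int_S\omega^2.$$

Set $\Phi=L_{\mathbf r}h^r\Psi/\{(1+\eta)\|\mathcal DF\|_\infty\}$ with $\eta>0$ small, and choose $h$ so that $\|\Phi\|_2^2\sim2r\varepsilon_n^2$. Then $\ell\sim\log n/(2r+1)$. Since $\omega^2\le\omega$,

$$\frac{\Phi(0)^{2r+1}}{\|\Phi\|_2^{2r}}\ge\frac{(1-o(1))L_{\mathbf r}}{1+\eta}\,\frac{\kappa(F)^{2r+1}}{\|F\|_2^{2r}\|\mathcal DF\|_\infty}\Big\{(2\ell)^{d-1}\int_S\omega\Big\}^{r+1}.$$

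Suitable choices of $F$, $\omega$ and $\eta$ give (21).

*Step 5: the lower bounds.* Let $b_n=b-\|\Phi\|_\infty$. Let $D$ be the centred cube of volume $1/b_n$ in $\mathbb R^{d_2}$, and put $D'=D\setminus(-\rho,\rho)^{d_2}$. By $(A_2)$, $|D'|$ is bounded away from zero. For $|\xi|\le1$ define

$$f_\xi(u,v)=b_n1_D(v)+\xi\Big\{\Phi(u,v)-\frac{1_{D'}(v)}{|D'|}\int\Phi(u,v')\,dv'\Big\}.$$

For large $n$ these conditional densities belong to $\mathcal F$. The subtracted term has $L_2$ norm $o(\|\Phi\|_2)$, because the support of $\Phi$ shrinks. Hence the Fisher information of the sample is $(1+o(1))\|\Phi\|_2^2/\varepsilon_n^2$, uniformly in $\xi$. Its supremum $I_n$ tends to $2r$.

Suppose that an estimator has absolute bias at most $B$ and variance at most $V$ on $\mathcal F$. The Cramér–Rao inequality gives $|\frac d{d\xi}E_\xi\tilde f|\le\sqrt{VI_n}$. Integrating over $[-1,1]$, we get

$$\Phi(0)\le B+\sqrt{VI_n}\le\sqrt{(B^2+V)(1+I_n)}. \tag{22}$$

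By (21), $\Phi(0)^2/(2r+1)\ge(\theta^{2/(2r+1)}-o(1))R_n(\tau)$. Letting $\theta\to1$ proves $BV_n\sim R_n(\tau)$.

Since $f_\xi/f_0\to1$ uniformly on the support of $f_0$, the log-likelihood ratio is $\xi Z_n-r\xi^2+o_P(1)$, with $Z_n\to N(0,2r)$ under $f_0$. So the experiments converge to the observation of $N(\xi,1/(2r))$, $|\xi|\le1$. By the Hájek–Le Cam minimax theorem [17], the lower limit of the minimax quadratic risks for $\xi$ is at least the minimax risk in this limit. For a bounded normal mean, the minimax risk is at least $0.8$ times the linear minimax risk [9], which here equals $1/(2r+1)$. Multiplying by $\Phi(0)^2$ completes (16).

For (iii), take any $\lambda\in\Lambda$ and any $\psi\in C_c^\infty(Q_{\delta_0})$ with $\psi(0)=1$. Put $h=n^{-1/(2r+1)}$ and $\Phi=ch^r\psi(z/h^\lambda)$, with $c$ small. Then $f_\xi\in\mathcal F$ and $I_n=O(1)$. So (22) and $MSE_n\ge BV_n/2$ give the lower bound. ■

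For $d=2$, the set $\Lambda$ is an interval or a point. Theorem 2.3 then gives the exact order of the risk for every $A$ in $(A_2)$. It gives the exact constant of $BV_n$ unless $\Lambda$ is an endpoint of $S$. For $d\ge3$ and $0<m<d-1$, the power of the logarithm is not determined here.

## 3. Illustrative Study

This section treats bivariate data by exact calculation; no simulation is reported. For $r=2$ and even $k$, condition (4) reduces to

$$\int k=0,\qquad\int k(t)\log(1/|t|)\,dt=\frac12.$$

One solution is $k(t)=\frac38(1-3t^2)$ on $[-1,1]$. It has $\int t^2k=-1/5$ and $\int k^2=9/40$. Theorem 2.1 gives

$$AMSE\big(\hat f_n(y|x)\big)=\frac{h^4\log^2(1/h)}{100}\big\{\partial_x^2\partial_y^2f(y|x)\big\}^2+\frac{9\log(1/h)}{20\,nh}\,\frac{f(y|x)}{p(x)}.$$

Unlike the bias in [3], this bias involves neither $p'$ nor the variance of $X$.

Here $\mathcal D^*g=(t^2g'')''$, so $t^2g''=-\frac3{32}(1-t^2)^2$ for $0<|t|<1$. Thus $g\le0$ and $\|g\|_1=1/20$. This makes (19) explicit and shows that $T_{2,2}\le81/32000$.

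Table 1 lists the conclusions of Theorem 2.3 for several sets $A$. The set $\Lambda$ is described by its first coordinate.

**Table 1:** Minimax risks for bivariate data.

| Bounded derivatives | $r$ | $\Lambda$ | Order of $MSE_n$ and $BV_n$ | Case |
|---|---|---|---|---|
| $\alpha_1,\alpha_2\le1$ | $1$ | $[0,1]$ | $n^{-2/3}(\log n)^{4/3}$ | (i) |
| $\alpha_1+\alpha_2\le2$ | $1$ | $\{1/2\}$ | $n^{-2/3}$ | (ii) |
| $\alpha_1,\alpha_2\le2$, without $(2,2)$ | $3/2$ | $\{1/2\}$ | $n^{-3/4}$ | (ii) |
| $\alpha_1,\alpha_2\le2$ | $2$ | $[0,1]$ | $n^{-4/5}(\log n)^{6/5}$ | (i) |
| $\alpha_1+\alpha_2\le3$, and $(2,2)$ | $2$ | $[1/3,2/3]$ | $n^{-4/5}(\log n)^{6/5}$ | (i) |
| $\alpha_1\le2$, $\alpha_2\le3$ | $2$ | $\{1\}$ | $n^{-4/5}$ | (iii) |

The second row is the smoothness used in [3]. On that class the order $n^{-2/3}$ cannot be improved, and case (ii) gives the best constant for $BV_n$. The fourth row covers the mixtures of the introduction and, more generally, any $f(y|x)=G(a(x),q(y))$ with $G$ smooth and $a,q$ vector functions of class $C^2$. For these models the estimator (5) reaches the univariate rate $n^{-4/5}$ up to a logarithmic factor, which is unavoidable over the class. The fifth row shows that also bounding $\partial_x^3f$ and $\partial_y^3f$ leaves the order unchanged, and multiplies $BV_n$ asymptotically by exactly $3^{-6/5}$.
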